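# MINIMAX ADDITIVE REGRESSION FOR HILBERTIAN RESPONSES UNDER UNKNOWN HIGH- AND INFINITE-DIMENSIONAL LOG-CONCAVE DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider additive regression with a Hilbertian response and bounded component maps that are Hölder continuous with exponents $b_j\le1$. The law of each predictor is unknown. It is assumed to be dominated by a Lipschitz image of a log-concave law of any dimension, possibly infinite. The predictors may depend on one another arbitrarily, and their principal component scores need not be independent. We construct one estimator, free of tuning parameters, and bound its risk through the covariance eigenvalues of the log-concave laws. For infinite-dimensional responses, we prove matching minimax lower bounds in two regimes. If the eigenvalues decay like $k^{-a_j}$ with $a_j>1$, the minimax squared $L_2$ risk is of order $(\log n)^{-\min_j a_jb_j}$. For $q$ eigenvalues equal to $1/q$, Lipschitz components and $1\le\log n\le q$, it is of order $\min\{1,\log(eq/\log n)/\log n\}$, so that a fixed accuracy requires only polynomially many observations in $q$. Kernel smoothing with nonnegative weights misses both rates, already for one predictor. The main tool shows that, under a suitable coupling, all Hilbert space-valued Lipschitz images of a log-concave vector are close to linear images of one universal random vector. The estimator is not computationally efficient.

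## 1. Introduction.

Additive models protect against the number of predictors. They do not by themselves protect against the dimension of a single predictor, which is large for a shape with many landmarks and infinite for a curve. This paper studies the price of that dimension in the model

$$\mathbf Y=\sum_{j=1}^d\mathbf f_j(X_j)+\boldsymbol\epsilon,\tag{1.1}$$

where $\mathbf Y$ takes values in a separable Hilbert space.

Jeon, Park and Van Keilegom [14], building on [13, 18], formulated smooth backfitting for (1.1) with predictors in semimetric spaces. For Hölder components on Hilbert spaces and manifolds of fixed dimension $q$, they obtained the squared error rate $n^{-2b/(2b+q)}$. Their explicit rates do not cover infinite-dimensional predictors, and they are uninformative when $q$ exceeds $\log n$. For such predictors, kernel smoothing is governed by small-ball probabilities [7, 10]. Lower bounds of that type are known for pointwise risk [19] and for worst-case designs under entropy conditions [20].

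For integrated risk and regular designs, one can do better. Adcock, Griebel and Maier [2] approximated Lipschitz operators by Hermite polynomials under Gaussian laws. Adcock, Maier and Parhi [3] studied designs with independent scores and eigenvalues $k^{-a}$, and conjectured the rate $(\log n)^{-a/2}$ for the unsquared error. Liu [17], the closest work to ours, obtained sharp rates for Lipschitz operators under product measures.

Outside the Gaussian case, principal component scores are uncorrelated but in general not independent. For log-concave designs, Bizeul and Klartag [5] studied *real-valued* Lipschitz regression in finite dimensions. Their matching bounds require a Gaussian rate of polynomial approximation. That rate holds under strong log-concavity [11] but fails for some log-concave laws. Moreover, applying a scalar approximation bound to each coordinate of a Hilbertian response produces the Hilbert–Schmidt norm of the derivative. In infinite dimensions, this norm is infinite even for the identity map.

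We treat Hilbertian responses without independence of the scores and without knowledge of the design. Our upper bound holds for bounded Hölder components with exponents at most one, whenever each predictor law is dominated by a Lipschitz image of a log-concave law. Its constants do not depend on any dimension or on the spectrum. For infinite-dimensional responses, it is sharp for polynomially decaying spectra, and for flat spectra when $\log n\le q$. In these cases the whole class of unknown designs is no harder, up to constants, than one known Gaussian design. For example, with a Lipschitz map and any log-concave predictor having the covariance of Brownian motion, the minimax squared risk is of order $(\log n)^{-2}$. For Brownian motion itself, no estimator that averages the responses with nonnegative weights has worst-case risk of smaller order than $(\log n)^{-1}$.

The main contribution is this upper bound, together with the representation theorem behind it. The proof uses Eldan's stochastic localization [9]. The idea of differentiating its end point with respect to the driving Brownian motion is due to Mikulincer and Shenfeld [21]. What we add is an estimate of that derivative for each coordinate direction, time scale and frequency, in terms of the variance of that coordinate alone. We also use soft covering from information theory [12]. The lower bounds use more familiar arguments and, for Gaussian designs, overlap with [17].

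Section 2 gives the assumptions and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. General framework.

Let $\mathbb H,\mathcal H_1,\dots,\mathcal H_d$ be separable Hilbert spaces. We write their vector operations in the ordinary way and denote all their norms by $\|\cdot\|$. For a random element $W$, put $\|W\|_2=(E\|W\|^2)^{1/2}$. The predictor $X_j$ takes values in a Borel set $\mathcal X_j\subset\mathcal H_j$, which may be an embedded manifold. We observe $n\ge3$ i.i.d. copies $(\mathbf X_i,\mathbf Y_i)$ of $(\mathbf X,\mathbf Y)$ from (1.1). With $\mathbf f(\mathbf x)=\sum_j\mathbf f_j(x_j)$, the risk of an estimator is

$$R(\hat{\mathbf f})=E\int\|\hat{\mathbf f}-\mathbf f\|^2\,dP_{\mathbf X}.$$

A random element of a Hilbert space is *log-concave* if each of its finite-dimensional continuous linear images has a log-concave density on some affine subspace. Fix $\kappa\ge1$, exponents $b_j\in(0,1]$, and nonincreasing nonnegative sequences $\lambda_j=(\lambda_{jk})_{k\ge1}$ with $0<\sum_k\lambda_{jk}\le1$.

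**CONDITION (A).**

(A1) *$E(\boldsymbol\epsilon\mid\mathbf X)=\mathbf 0$ and $E(\|\boldsymbol\epsilon\|^2\mid\mathbf X)\le1$.*

(A2) *$\|\mathbf f_j(x)\|\le1$ and $\|\mathbf f_j(x)-\mathbf f_j(x')\|\le\|x-x'\|^{b_j}$ for all $j$ and $x,x'\in\mathcal X_j$.*

(A3) *For each $j$, there are a square integrable log-concave element $Z_j$ of a separable Hilbert space and a $\kappa$-Lipschitz map $\chi_j$ from that space into $\mathcal H_j$ with the following properties. The $k$th covariance eigenvalue of $Z_j$ is at most $\lambda_{jk}$, and*

$$\|\chi_j(Z_j)\|_2\le\kappa,\qquad P(X_j\in\cdot)\le\kappa\,P(\chi_j(Z_j)\in\cdot).$$

Condition (A3) concerns only the marginal laws. The variables $Z_j$ are not observed, and neither their laws nor the maps $\chi_j$ are known.

### 2.1. Examples of predictors.

*(i) Hilbertian predictors.* Taking $\chi_j$ to be a dilation covers every square integrable log-concave predictor. Examples are Gaussian processes, Gaussian processes conditioned on a convex constraint of positive probability, and uniform laws on convex bodies.

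*(ii) Spheres.* The uniform law on $\mathbb S^q$ is the image, under the exponential map at a point, of the density proportional to $(\sin\|z\|/\|z\|)^{q-1}$ on the ball of radius $\pi$. This density is log-concave with covariance at most $(\pi^2/q)I$, and the map is 1-Lipschitz. Hence any law with a bounded density relative to the uniform law satisfies (A3) with $q$ eigenvalues equal to $1/q$. The constant $\kappa$ depends only on the density bound.

*(iii) Toruses and planar shape spaces.* The same applies to the torus $q^{-1/2}(\mathbb S^1)^q$, which is a Lipschitz image of a cube. A planar shape space is covered through its preshape sphere and the $\sqrt2$-Lipschitz map $z\mapsto zz^*$.

### 2.2. Methodology.

The estimator is built from an auxiliary random vector that does not depend on the model. Fix $u\ge1$. Let $\xi_\iota$ be independent standard normal variables indexed by integer triples $\iota=(k,m,l)$ with $k\ge1$ and $m,l\ge0$. Define the weights

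$$w_\iota=1+2\log_+(k/u)+m+l.$$

Let $\mathcal A$ be the set of multi-indices $\alpha=(\alpha_\iota)$ with $\sum_\iota w_\iota\alpha_\iota\le u$. Since $\sum_\iota e^{-w_\iota}\le2u$,

$$|\mathcal A|\le e^u\prod_\iota(1-e^{-w_\iota})^{-1}\le e^{5u}.$$

Write $H_\alpha(\xi)$ for the orthonormal product Hermite polynomials. Put $K=\lceil e^{C_0u}\rceil$, where $C_0\ge4$ is an absolute constant fixed in Section S.2. Let $J$ be uniform on $\{1,\dots,K\}$ and independent of $\xi$. Define

$$\Xi=\big(\sqrt K\,I(J=i)H_\alpha(\xi):\ 1\le i\le K,\ \alpha\in\mathcal A\big)\in\mathbb R^N.\tag{2.1}$$

Then $E(\Xi\Xi^\top)=I$ and $e^{4u}\le N\le e^{(C_0+6)u}$.

Next we form a finite dictionary. Equip the $N\times N$ matrices with the Hilbert–Schmidt norm. Let $\mathcal M$ be a $1/N$-net of the ball of radius $N$, with $|\mathcal M|\le(3N^2)^{N^2}$. For each $A,B\in\mathcal M$ and $\Lambda\in\{1,\dots,N\}$, choose a minimizer $\Phi_{A,B,\Lambda}$ of

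$$E\|\Phi(A\Xi)-B\Xi\|^2\tag{2.2}$$

among the $\Lambda$-Lipschitz maps from $\mathbb R^N$ into its closed unit ball. A minimizer exists by the Arzelà–Ascoli and dominated convergence theorems. These maps form a set $\mathcal D$ with $\log|\mathcal D|\le CN^3$.

Finally, take $u=u_n:=\max\{1,\log n/(8C_0+48)\}$. Let $\mathcal G$ consist of the additive maps

$$\mathbf g(\mathbf x)=\sum_{j=1}^dU_j\Phi_j(P_jx_j),$$

where $\Phi_j\in\mathcal D$, and $P_j:\mathcal H_j\to\mathbb R^N$ and $U_j:\mathbb R^N\to\mathbb H$ are linear with operator norm at most one. Let $\hat{\mathbf f}_n$ minimize $n^{-1}\sum_i\|\mathbf Y_i-\mathbf g(\mathbf X_i)\|^2$ over $\mathcal G$ to within $1/n$. A measurable choice is obtained by searching a countable dense set of operators. The estimator uses none of $b_j$, $\lambda_j$ and $\kappa$.

## 3. Theory for log-concave predictors and their images.

The results are expressed through one function of the spectrum. Put $\psi(0)=0$ and

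$$\psi(x)=x\log(e/x)\quad(0<x\le1),\qquad\psi(x)=\log(ex)\quad(x\ge1).$$

This function is continuous and increasing. For a summable nonnegative sequence $\lambda$ and $u\ge1$, define

$$\rho_\lambda(u)=\inf\Big\{t>0:\ \sum_k\min\{\psi(\lambda_k/t),\ u\lambda_k/t\}\le u\Big\}.\tag{3.1}$$

The quantity $\rho_\lambda(u)$ is nonincreasing in $u$, nondecreasing in each $\lambda_k$, and at most $\sum_k\lambda_k$. If $\lambda\ne0$, it is positive, and the sum in (3.1) equals $u$ at $t=\rho_\lambda(u)$.

### 3.1. A universal linear representation.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Let $u\ge1$, and let $\Xi$ be given by (2.1). Let $Z$ be a square integrable log-concave element of a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $Z$ and $\Xi$ can be coupled so that, for every 1-Lipschitz map $\Gamma$ into a separable Hilbert space, the linear operator $A_\Gamma=E(\Gamma(Z)\otimes\Xi)$ satisfies*

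$$E\|\Gamma(Z)-A_\Gamma\Xi\|^2\le C\rho_\lambda(u)+Ce^{-\sqrt u}\sum_k\lambda_k.$$

The coupling depends on the law of $Z$, but the law of $\Xi$ does not. A predictor and its regression map can therefore be described jointly by two matrices, up to isometries and a small error. This is why one finite dictionary serves all designs.

### 3.2. Rates of convergence.

**THEOREM 3.2.** *Under the condition* (A),

$$R(\hat{\mathbf f}_n)\le C\sum_{j=1}^d\rho_{\lambda_j}(u_n)^{b_j}+Ce^{-c\sqrt{\log n}},$$

*where $c,C>0$ depend only on $d$, $\kappa$ and $\min_jb_j$.*

**REMARK 3.1.** Suppose also that $P_{\mathbf X}$ is at least $\kappa^{-1}$ times the product of its marginals. Then every square integrable additive map satisfies $\sum_j\|\mathbf g_j(X_j)-E\mathbf g_j(X_j)\|_2^2\le\kappa\|\mathbf g(\mathbf X)\|_2^2$. Thus the same bound holds for each estimated component, up to its additive constant.

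Let $R_n^*$ be the minimax risk over all models satisfying (A). In the rest of this section, $\mathbb H$ is infinite-dimensional, $\mathcal X_j=\mathcal H_j$, and $\dim\mathcal H_j$ is at least the number of positive $\lambda_{jk}$.

**THEOREM 3.3.** *Fix the law of $\mathbf X$, which the estimator may use, and let $\boldsymbol\epsilon=\mathbf 0$. Consider the minimax risk over the maps satisfying* (A2).

(i) *If $X_j$ is centered Gaussian with eigenvalues $\lambda_j$, this risk is at least $\rho_{\lambda_j}(110\log n)^{b_j}/440$. In particular,*

$$R_n^*\ge\frac1{440}\max_j\rho_{\lambda_j}(110\log n)^{b_j}.$$

(ii) *If $X_j$ is log-concave with covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$, this risk is at least $c\min\{1,\mu_{\lceil\log(4n)\rceil}\}^{b_j}$, where $c>0$ is absolute.*

Theorems 3.2 and 3.3 give $R_n^*\asymp\max_j\rho_{\lambda_j}(\log n)^{b_j}$ for any fixed spectra with $\inf_{u\ge1}\rho_{\lambda_j}(2u)/\rho_{\lambda_j}(u)>0$ for all $j$. The next two corollaries record the cases of most interest.

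**COROLLARY 3.1** (Functional predictors). *Suppose that $\lambda_{jk}\asymp k^{-a_j}$ with $a_j>1$. Then*

$$R_n^*\asymp(\log n)^{-\min_ja_jb_j},$$

*and $\hat{\mathbf f}_n$ attains this rate. Under* (A1)–(A2), *the rate is also minimax for every fixed, known design whose marginals are log-concave with eigenvalues of order $k^{-a_j}$.*

**COROLLARY 3.2** (High-dimensional predictors). *Suppose that $b_j=b$, and that $\lambda_{jk}=1/q$ for $k\le q$ and $\lambda_{jk}=0$ otherwise. If $\log n\le q$, then*

$$R_n^*\asymp\min\Big\{1,\frac{\log(eq/\log n)}{\log n}\Big\}^{b},$$

*with constants depending only on $d$, $\kappa$ and $b$. The estimator $\hat{\mathbf f}_n$ attains this rate.*

In particular, any fixed level of risk is reached with a sample size polynomial in $q$. The upper bound applies to the manifolds of Section 2.1. The lower bound in Corollary 3.2 is for the class of designs, and we do not claim it for each member.

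### 3.3. Comparison with kernel smoothing.

When $d=1$, the estimator of [14] takes its values in the convex hull of the responses, whatever the semimetric, weight function and bandwidth.

**PROPOSITION 3.1.** *Let $d=1$, $b_1=1$ and $\boldsymbol\epsilon=\mathbf 0$. Let $X_1$ be centered Gaussian with eigenvalues $\lambda_k$ summing to at most one. For each $m\ge0$, there is a map satisfying* (A2) *for which every estimator with values in the convex hull of $\mathbf Y_1,\dots,\mathbf Y_n$ has*

$$R(\hat{\mathbf f})^{1/2}\ge\frac1{17}\Big(\sum_{k>m}\lambda_k\Big)^{1/2}-\big(2\lambda_{m+1}\log(n+1)\big)^{1/2}.$$

If $\lambda_k\asymp k^{-a}$, taking $m$ to be a large multiple of $\log n$ gives a risk of order at least $(\log n)^{1-a}$. For the flat spectrum, taking $m=0$ shows that the risk stays bounded away from zero until $n$ is exponential in $q$.

## 4. Conclusion and discussion.

For infinite-dimensional responses and the spectra in Corollaries 3.1 and 3.2, the minimax rate under (A) is that of a known Gaussian design. Dependence among the scores, dependence among the predictors, and ignorance of the design and of the Hölder exponents affect only the constants.

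There are three limitations. First, our bounds do not match for rapidly decaying spectra. In fixed dimension, the polynomial rates of [14] are better than the remainder in Theorem 3.2. Second, the lower bounds use $\dim\mathbb H=\infty$, and we make no optimality claim for real responses. Third, the dictionary is far too large to search in practice. We do not know whether an efficient procedure attains the same rates over all log-concave designs.

## SUPPLEMENTARY MATERIAL

Constants $C$ are absolute in Sections S.1 and S.2. In Section S.3 they may depend on $d$, $\kappa$ and $\min_jb_j$. We use three facts about log-concave laws.

**(F1)** (Brascamp–Lieb [6].) A density proportional to $\exp(-s\|z\|^2/2-V(z))$, with $s>0$ and $V:\mathbb R^D\to(-\infty,\infty]$ convex, has covariance at most $I/s$. We call such a law *$s$-strongly log-concave*.

**(F2)** (Paouris [22]; see also [1].) A centered log-concave vector $Z$ with covariance $\Sigma$ satisfies $(E\|Z\|^p)^{1/p}\le C\{(\operatorname{tr}\Sigma)^{1/2}+p\|\Sigma\|_{\rm op}^{1/2}\}$ for $p\ge1$.

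**(F3)** (Klartag–Lehec [15].) There is an absolute constant $L_0$ such that every log-concave density on $\mathbb R^D$ with covariance $\Sigma$ is bounded by $L_0^D(\det\Sigma)^{-1/2}$. This is needed only for Theorem 3.3(ii).

### S.1. Strongly log-concave laws.

**LEMMA S.1.** *Let $\nu$ be 1-strongly log-concave on $\mathbb R^D$, with coordinate variances $v_k$. Put*

$$\mathcal E(\nu)=1+\frac1u\sum_{k\le D}v_k\{\log(e/v_k)+\log_+(k/u)\}.$$

*Then $Z\sim\nu$ can be coupled with $\xi$ so that every 1-Lipschitz Hilbert space-valued $\Gamma$ admits coefficients $g_\alpha$ with*

$$E\Big\|\Gamma(Z)-\sum_{\alpha\in\mathcal A}g_\alpha H_\alpha(\xi)\Big\|^2\le C\mathcal E(\nu).$$

**PROOF.** *Step 1: localization.* For $s\ge1$ and $\theta\in\mathbb R^D$, let $a(s,\theta)$ and $Q(s,\theta)$ be the mean and covariance of

$$\nu_{s,\theta}(dz)\propto\exp\{\langle\theta,z\rangle-(s-1)\|z\|^2/2\}\,\nu(dz).$$

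Both are continuous, $\nabla_\theta a=Q$, and $0\le Q\le I/s$ by (F1).

Let $B$ be a Brownian motion with $B_1=0$, independent of $Z$. Put $\theta_s=(s-1)Z+B_s$, $a_s=a(s,\theta_s)$ and $Q_s=Q(s,\theta_s)$. We use the standard filtering description of stochastic localization; see [8, 9] and [16, Section 4]. The conditional law of $Z$ given $(\theta_r)_{r\le s}$ is $\nu_{s,\theta_s}$. The process $W$ defined by

$$\theta_s=W_s+\int_1^sa(r,\theta_r)\,dr\tag{S.1}$$

is a Brownian motion, and $da_s=Q_s\,dW_s$.

Choose $L=2^M\ge D$ with an integer $M\ge1$. Since $a(s,\cdot)$ is 1-Lipschitz, (S.1) has a unique solution for every continuous path $W$. Hence $T:=a_L$ is a function of $(W_s)_{s\le L}$. Also,

$$E\|Z-T\|^2=E\operatorname{tr}Q_L\le1.\tag{S.2}$$

Fix a coordinate vector $e_k$. Put $I_m=[2^m,2^{m+1}]$ and

$$\gamma_m^2=\int_{I_m}\|Q_se_k\|^2ds\quad(0\le m<M),\qquad\gamma_M^2=L\|Q_Le_k\|^2.$$

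Note that $\gamma_M^2\le\langle Q_Le_k,e_k\rangle$. The Itô isometry and orthogonality of martingale increments give

$$E\langle Q_se_k,e_k\rangle=\int_s^LE\|Q_re_k\|^2dr+E\langle Q_Le_k,e_k\rangle.$$

The left side is at most $\min\{v_k,1/s\}$. Therefore

$$\sum_{i=m}^ME\gamma_i^2\le\min\{v_k,2^{-m}\},\qquad0\le m\le M.\tag{S.3}$$

*Step 2: the derivative of $T$.* Perturb $W$ in the direction $he_k$, where $h$ is a real continuous function with $h(1)=0$. The difference $\theta-W$ solves an ordinary differential equation, so it is continuously differentiable in the size of the perturbation. Its derivative $y$ solves

$$y_s'=Q_sy_s+h(s)Q_se_k,\qquad y_1=0.$$

Let $S_s$ be the propagator of $y'=Qy$ from time $s$ to time $L$. Gronwall's inequality gives $\|S_s\|_{\rm op}\le\exp(\int_s^Ldr/r)=L/s$. The derivative of $T$ is $Q_L(h(L)e_k+y_L)$, that is,

$$\partial_hT=h(L)Q_Le_k+\int_1^Lh(s)G_s\,ds,\qquad G_s=Q_LS_sQ_se_k.\tag{S.4}$$

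The vector $G_s$ does not depend on $h$, and $\|G_s\|\le\|Q_se_k\|/s$.

*Step 3: a basis in time.* On $I_m$, define

$$\phi_{m0}(s)=2^{-m/2},\qquad\phi_{ml}(s)=2^{(1-m)/2}\cos\{\pi l(2^{-m}s-1)\}\quad(l\ge1),$$

and extend these functions by zero. For $0\le m<M$ they form an orthonormal basis of $L^2[1,L]$. Set

$$\xi_{(k,m,l)}=\int\phi_{ml}\,d\langle W,e_k\rangle,\qquad k\le D,\ m<M,$$

and take the remaining $\xi_\iota$ independent of everything else. This defines the coupling. Changing $\xi_{(k,m,l)}$ alone moves $W$ in the direction $h_{ml}e_k$, where $h_{ml}(s)=\int_1^s\phi_{ml}$. Write $\partial_{kml}T$ for the corresponding derivative.

For $l\ge1$, the function $h_{ml}$ vanishes outside the interior of $I_m$. It equals $2^m/(\pi l)$ times the $l$th member of an orthonormal sine system on $I_m$. By (S.4) and Bessel's inequality,

$$\sum_{l\ge1}l^2\|\partial_{kml}T\|^2\le4^m\int_{I_m}\|G_s\|^2ds\le\gamma_m^2.\tag{S.5}$$

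The function $h_{m0}$ vanishes before time $2^m$ and is bounded by $2^{m/2}$. Applying the Cauchy–Schwarz inequality on each $I_i$ in (S.4) gives $\|\partial_{km0}T\|\le\sum_{i=m}^M2^{(m-i)/2}\gamma_i$. Consequently,

$$\|\partial_{km0}T\|^2\le4\sum_{i=m}^M2^{(m-i)/2}\gamma_i^2.\tag{S.6}$$

Put $\beta=1+2\log_+(k/u)$. Then $w_{(k,m,0)}=\beta+m$, and $w_{(k,m,l)}\le2(\beta+m)l^2$ for $l\ge1$. From (S.5), (S.6) and then (S.3),

$$\begin{aligned}\sum_{m,l}w_{(k,m,l)}E\|\partial_{kml}T\|^2&\le18\sum_{i=0}^M(\beta+i)E\gamma_i^2\\&\le18\Big(\beta v_k+\sum_{m\ge1}\min\{v_k,2^{-m}\}\Big)\\&\le Cv_k\{\log(e/v_k)+\log_+(k/u)\}.\end{aligned}\tag{S.7}$$

*Step 4: Hermite truncation.* The variable $\Gamma(T)$ is a square integrable function of $\xi$, so it has an expansion $\sum_\alpha g_\alpha H_\alpha(\xi)$. As a function of a single $\xi_\iota$, it is Lipschitz, with derivative of norm at most $\|\partial_\iota T\|$ almost everywhere. The one-dimensional identity $H_p'=\sqrt p\,H_{p-1}$ then gives

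$$\sum_\alpha\alpha_\iota\|g_\alpha\|^2\le E\|\partial_\iota T\|^2.$$

For the indices not used to construct $W$, both sides are zero. By the definition of $\mathcal A$,

$$\sum_{\alpha\notin\mathcal A}\|g_\alpha\|^2\le\frac1u\sum_\iota w_\iota E\|\partial_\iota T\|^2.$$

Sum (S.7) over $k$, and use (S.2) to replace $\Gamma(T)$ by $\Gamma(Z)$. ∎

### S.2. Proof of Theorem 3.1.

The coordinates of $\Xi$ are orthonormal, so $A_\Gamma\Xi$ is the best linear approximation to $\Gamma(Z)$. It therefore suffices to find some linear operator with the stated error. We may assume that $EZ=0$ and $\lambda\ne0$.

*Step 1: truncation.* Put $t=\rho_\lambda(u)$, and let $D$ be the number of $k$ with $\lambda_k/t\ge e^{1-u}$. The minimum in (3.1) is attained by its first entry for $k\le D$ and by its second entry for $k>D$. Hence

$$\sum_{k\le D}\psi(\lambda_k/t)\le u,\qquad\sum_{k>D}\lambda_k\le t.\tag{S.8}$$

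Projecting $Z$ on its first $D$ eigenvectors thus changes $\Gamma(Z)$ by at most $\sqrt t$ in $L_2$. If $D=0$ we are done, because constants are linear functions of $\Xi$.

Otherwise, let $Z'\in\mathbb R^D$ be the vector of the first $D$ scores divided by $\sqrt t$. Its law $\mu$ has a log-concave density. Put $x_k=\min\{1,\lambda_k/t\}$ and $\sigma_k^2=\max\{1,\lambda_k/t\}$. The first inequality in (S.8) reads

$$\sum_{k\le D}\{x_k\log(e/x_k)+\log\sigma_k^2\}\le u.\tag{S.9}$$

In particular $\sum_kx_k\le u$. Since the $x_k$ are nonincreasing, $x_k\le u/k$, and so $\log_+(k/u)\le\log(1/x_k)$.

*Step 2: conditioning on a noisy observation.* Let $V=Z'+G$, with $G$ standard normal and independent of $Z'$. Write $\varphi$ and $p$ for the densities of $G$ and $V$. The conditional law of $Z'$ given $V=v$ is

$$\nu_v(dz)=\ell(z,v)\,\mu(dz),\qquad\ell(z,v)=\varphi(v-z)/p(v).$$

It is 1-strongly log-concave. Its $k$th coordinate variance is at most one and has expectation at most $x_k$. The function $x\log(e/x)$ is concave and increasing on $[0,1]$. Hence Jensen's inequality and (S.9) give

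$$E\,\mathcal E(\nu_V)\le3.\tag{S.10}$$

We claim that, for an absolute constant $C_1$,

$$P\big(\ell(Z',V)>e^{C_1u}\big)\le3e^{-2\sqrt u}.\tag{S.11}$$

Let $p_0$ be the centered normal density with covariance $\operatorname{diag}(\sigma_k^2)$. Put $\bar Z=(Z'_k/\sigma_k)_k$ and $\bar G=(G_k/\sigma_k)_k$. Then

$$\log\frac{\varphi(G)}{p_0(V)}=\sum_k\log\sigma_k+\frac{\|\bar Z+\bar G\|^2-\|G\|^2}2\le\frac u2+\frac{\|\bar Z\|^2}2+\langle\bar Z,\bar G\rangle.$$

The vector $\bar Z$ is log-concave with covariance $\operatorname{diag}(x_k)$. By (F2) with exponent $2\sqrt u$, we have $\|\bar Z\|\le C\sqrt u$ outside an event of probability $e^{-2\sqrt u}$. Given $\bar Z$, the inner product is centered normal with variance at most $\|\bar Z\|^2$. It therefore exceeds $2\sqrt u\|\bar Z\|$ with probability at most $e^{-2u}$. Finally, $p_0(V)/p(V)$ has mean one, so it exceeds $e^{2u}$ with probability at most $e^{-2u}$. Together these bounds prove (S.11).

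*Step 3: a finite mixture.* Set $C_0=C_1+4$. Let $V_1,\dots,V_K$ be independent copies of $V$, and put $\tilde\mu=K^{-1}\sum_i\nu_{V_i}$. For fixed $z$, the variables $\ell(z,V_i)$ are i.i.d. with mean one. Define

$$\Delta(z)=E\Big|K^{-1}\sum_i\ell(z,V_i)-1\Big|\le2.$$

Split $\ell$ according to whether it exceeds $e^{C_1u}$. The lower part has variance at most $e^{C_1u}$, and the upper part contributes at most twice its mean. Thus

$$\int\Delta\,d\mu\le(e^{C_1u}/K)^{1/2}+2P\big(\ell(Z',V)>e^{C_1u}\big)\le7e^{-2\sqrt u}.$$

By the Cauchy–Schwarz inequality and (F2) with exponent four,

$$E\int\|z\|^2\,d|\tilde\mu-\mu|=\int\|z\|^2\Delta\,d\mu\le Ce^{-\sqrt u}\,t^{-1}\sum_k\lambda_k.\tag{S.12}$$

By (S.10) and Markov's inequality, we can fix values of $V_1,\dots,V_K$ such that $K^{-1}\sum_i\mathcal E(\nu_{V_i})\le9$ and $\int\|z\|^2d|\tilde\mu-\mu|$ is at most three times the bound in (S.12).

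*Step 4: the coupling.* Given $J=i$, generate $(\tilde Z,\xi)$ by Lemma S.1 for $\nu_{V_i}$. Then $\tilde Z\sim\tilde\mu$, and $\xi$ is independent of $J$. By (2.1), every 1-Lipschitz map of $\tilde Z$ is within $C$ in $L_2$ of a linear function of $\Xi$.

Couple $Z'$ with $\tilde Z$ so that they agree on the common part of their laws. Then

$$E\|Z'-\tilde Z\|^2\le2\int\|z\|^2\,d|\tilde\mu-\mu|.$$

Generate $Z$ from its conditional law given $Z'$. None of these choices depends on $\Gamma$. Restoring the factor $\sqrt t$ and adding the truncation error of Step 1 proves the theorem. ∎

### S.3. Proof of Theorem 3.2.

Take $u=u_n$. The risk is at most $4d^2$, so we may assume that $n$ is large enough for $N\ge\kappa$.

**LEMMA S.2.** *Fix $j$ and put $\delta^2=\min\{1,\rho_{\lambda_j}(u)+e^{-\sqrt u}\}$. There are $\Phi\in\mathcal D$ and linear maps $P,U$ of norm at most one such that $\|U\Phi(PX_j)-\mathbf f_j(X_j)\|_2\le C\delta^{b_j}$.*

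**PROOF.** Write $b=b_j$ and $\Lambda=\lceil\delta^{b-1}\rceil$. Since $1/N\le\delta\le1$, we have $\Lambda\le N$ and $\Lambda\delta\le2\delta^b$.

On a maximal $\delta$-separated subset of $\mathcal X_j$, the map $\mathbf f_j$ is $\delta^{b-1}$-Lipschitz. Extend this restriction to $\mathcal H_j$ by Kirszbraun's theorem, and project its values on the unit ball. The resulting map $F$ is $\Lambda$-Lipschitz, and $\|F-\mathbf f_j\|\le2\delta^b$ on $\mathcal X_j$.

Put $X^\circ=\chi_j(Z_j)$. Apply Theorem 3.1, with a single coupling, to $\chi_j$ and to $F\circ\chi_j$. This gives operators $A_0:\mathbb R^N\to\mathcal H_j$ and $B_0:\mathbb R^N\to\mathbb H$ with

$$\|X^\circ-A_0\Xi\|_2\le C\delta,\qquad\|F(X^\circ)-B_0\Xi\|_2\le C\Lambda\delta.$$

By Bessel's inequality, their Hilbert–Schmidt norms are at most $\kappa$ and $1$, respectively.

Take polar decompositions $A_0=P^*A_1$ and $B_0=UB_1$. Here $A_1,B_1$ are $N\times N$ matrices, $P$ and $U$ have norm at most one, $PA_0=A_1$ and $U^*B_0=B_1$. Choose $A,B\in\mathcal M$ within $1/N$ of $A_1,B_1$. Since $E(\Xi\Xi^\top)=I$,

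$$\|X^\circ-P^*A\Xi\|_2+\|PX^\circ-A\Xi\|_2\le C\delta,$$

$$\|F(X^\circ)-UB\Xi\|_2+\|U^*F(X^\circ)-B\Xi\|_2\le C\Lambda\delta.$$

The map $y\mapsto U^*F(P^*y)$ is admissible in (2.2). By the last two displays, its criterion value is at most $(C\Lambda\delta)^2$. The same is then true of the minimizer $\Phi=\Phi_{A,B,\Lambda}$. It follows that

$$\begin{aligned}\|U\Phi(PX^\circ)-F(X^\circ)\|_2&\le\Lambda\|PX^\circ-A\Xi\|_2+\|\Phi(A\Xi)-B\Xi\|_2+\|UB\Xi-F(X^\circ)\|_2\\&\le C\delta^b.\end{aligned}$$

The domination in (A3) transfers this bound from $X^\circ$ to $X_j$. Finally, replace $F$ by $\mathbf f_j$. ∎

**LEMMA S.3.** *We have $R(\hat{\mathbf f}_n)\le\inf_{\mathbf g\in\mathcal G}\|\mathbf g(\mathbf X)-\mathbf f(\mathbf X)\|_2^2+CN^2/\sqrt n$.*

**PROOF.** This is a Gaussian complexity argument as in [4]. The comparison and concentration inequalities used below can be found in [24].

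Put $e_i(\mathbf g)=\|\mathbf g(\mathbf X_i)\|^2-2\langle\mathbf Y_i,\mathbf g(\mathbf X_i)\rangle$. Its mean is $\|\mathbf g(\mathbf X)-\mathbf f(\mathbf X)\|_2^2-\|\mathbf f(\mathbf X)\|_2^2$. By the definition of $\hat{\mathbf f}_n$ and symmetrization, its risk exceeds the infimum by at most

$$\frac1n+\frac Cn\,E\sup_{\mathbf g\in\mathcal G}\sum_i\zeta_ie_i(\mathbf g),\tag{S.13}$$

where the $\zeta_i$ are independent standard normal variables. Condition on the data, and put

$$\Omega^2=\sum_i(1+\|\mathbf Y_i\|)^2(1+\|\mathbf X_i\|)^2.$$

Fix $(\Phi_1,\dots,\Phi_d)$ and write $\mathbf g=U\Phi(P\,\cdot)$ in block form. The map $\Phi$ is $N$-Lipschitz and bounded by $\sqrt d$. For two choices $(U,P)$ and $(\tilde U,\tilde P)$, the difference between the values of $e_i$ is at most

$$C\big\{\|U^*U-\tilde U^*\tilde U\|_{\rm HS}+\|(U-\tilde U)^*\mathbf Y_i\|+N(1+\|\mathbf Y_i\|)\|(P-\tilde P)\mathbf X_i\|\big\}.$$

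By the Sudakov–Fernique inequality, the expected supremum of $\sum_i\zeta_ie_i$ over $(U,P)$ is at most

$$C\,E\sup_{U,P}\sum_i\big\{\langle U^*U,G_i\rangle_{\rm HS}+\langle U^*\mathbf Y_i,g_i\rangle+N(1+\|\mathbf Y_i\|)\langle P\mathbf X_i,g_i'\rangle\big\}.$$

Here $G_i\in\mathbb R^{dN\times dN}$ and $g_i,g_i'\in\mathbb R^{dN}$ have independent standard normal entries. The operators $U^*U$, $U$ and $P$ have Hilbert–Schmidt norms at most $C\sqrt N$. The Cauchy–Schwarz inequality therefore bounds the last display by $CN^2\Omega$.

The supremum over $(U,P)$ is a $C\Omega$-Lipschitz function of $(\zeta_i)$. By Gaussian concentration, maximizing also over $\mathcal D^d$ adds at most $C\Omega(d\log|\mathcal D|)^{1/2}\le CN^{3/2}\Omega$ to the expectation. Condition (A) gives $E\Omega^2\le Cn$. Substitution in (S.13) completes the proof. ∎

The choice of $u_n$ gives $N\le Cn^{1/8}$. Lemmas S.2 and S.3 now yield

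$$R(\hat{\mathbf f}_n)\le C\sum_j\big\{\rho_{\lambda_j}(u_n)^{b_j}+e^{-b_j\sqrt{u_n}}\big\}+Cn^{-1/4},$$

which proves Theorem 3.2. ∎

### S.4. Proof of Theorem 3.3.

Set all components but the $j$th to zero, and drop the index $j$. For $t\in(0,1]$ and finite $D$, let $\Pi$ be the projection on the first $D$ covariance eigenvectors of $X$. Let $\phi$ be a feature map of the Gaussian kernel, so that

$$\langle\phi(x),\phi(x')\rangle=\exp\{-\|\Pi(x-x')\|^2/(2t)\}.$$

Then $\|\phi\|=1$ and $\|\phi(x)-\phi(x')\|^2\le2\min\{1,\|x-x'\|^2/t\}$. Hence $(t^b/2)^{1/2}\phi$ satisfies the bounds in (A2). Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $E(\phi(X)\otimes\phi(X))$, which sum to one. We first show that the minimax risk is at least

$$\frac{t^b}2\Big(1-\sum_{i\le n}p_i\Big).\tag{S.14}$$

For $r>n$, let $F$ be the projection of $(t^b/2)^{1/2}\phi$ on the first $r$ eigenvectors. Identify their span with a subspace of $\mathbb H$. Take $\mathbf f=OF$, where $O$ is a Haar distributed orthogonal transformation of this subspace.

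Given the design, let $\mathcal S$ be the span of the values of $F$ at the $n$ sample points. Let $S$ be the reflection that fixes $\mathcal S$ and reverses its orthogonal complement. The transformations $O$ and $OS$ have the same conditional law and produce the same responses. For any $y\in\mathbb H$,

$$\tfrac12\|y-OF(x)\|^2+\tfrac12\|y-OSF(x)\|^2\ge\operatorname{dist}(F(x),\mathcal S)^2.$$

Since $\dim\mathcal S\le n$, the integral of the right side against the law of $X$ is at least $(t^b/2)\sum_{n<i\le r}p_i$. Letting $r\to\infty$ proves (S.14).

*Proof of* (i). Put $u=\log n$, $\vartheta=1/u$, $t=\rho_\lambda(110u)/110$ and $x_k=\lambda_k/t$. By (3.1) and the monotonicity of $\psi$,

$$\sum_k\min\{\psi(x_k),ux_k\}\ge\sum_k\min\{\psi(x_k/110),ux_k\}=110u.$$

Choose $D$ with $\lambda_D>0$ so that the first $D$ terms on the left sum to at least $108u$.

The spectrum of the Gaussian kernel under a Gaussian law is explicit [23, Section 4.3.1]. The eigenvalues are $\prod_{k\le D}(1-z_k)z_k^{\alpha_k}$ with integers $\alpha_k\ge0$, where $z_k\in(0,1)$ solves $z_k/(1-z_k)^2=x_k$. Therefore

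$$\sum_ip_i^{1+\vartheta}=\exp\Big(-\sum_{k\le D}\eta(z_k)\Big),\qquad\eta(z)=\vartheta\log\frac1{1-z}+\log\Big(1+\frac{z(1-z^\vartheta)}{1-z}\Big).$$

We claim that $\eta(z)\ge\min\{\psi(x),ux\}/(36u)$ when $z/(1-z)^2=x$.

If $x\ge1$, then $1/(1-z)=(1+\sqrt{1+4x})/2\ge\max\{\sqrt x,1.6\}$. The first term of $\eta$ is thus at least $\vartheta\log(ex)/5$.

If $x\le1$, then $x/3\le z\le\min\{x,0.39\}$, so that $\log(1/z)\ge\log(e/x)/3$. The second term of $\eta$ is at least

$$\frac z2(1-z^\vartheta)\ge\frac z4\min\{1,\vartheta\log(1/z)\}\ge\frac x{36}\min\{1,\vartheta\log(e/x)\}.$$

This proves the claim, and so $\sum_k\eta(z_k)\ge3$. Since $n^\vartheta=e$ and $\vartheta\le1$, Hölder's inequality gives

$$\sum_{i\le n}p_i\le\Big(n^\vartheta\sum_ip_i^{1+\vartheta}\Big)^{1/(1+\vartheta)}\le e^{-1}.$$

Thus (S.14) is at least $t^b/4\ge\rho_\lambda(110\log n)^b/440$. The Gaussian design, with the other predictors equal to zero, satisfies (A3). This gives the bound on $R_n^*$.

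*Proof of* (ii). Take $D=\lceil\log(4n)\rceil$. We may assume $\mu_D>0$. Put $t=\min\{1,\mu_D/(\pi e^2L_0^2)\}$, and let $X'$ be an independent copy of $X$. By (F3),

$$\sum_ip_i^2=E\exp\{-\|\Pi(X-X')\|^2/t\}\le(\pi tL_0^2/\mu_D)^{D/2}\le e^{-D}.$$

Hence $\sum_{i\le n}p_i\le(ne^{-D})^{1/2}\le1/2$, and (S.14) gives the result. ∎

### S.5. Proofs of the corollaries and Proposition 3.1.

**PROOF OF COROLLARY 3.1.** Let $\lambda_k\asymp k^{-a}$ and $t\le\lambda_1$. Each term of (3.1) with $\lambda_k\ge t$ is at least one, and there are of order $t^{-1/a}$ such terms. Conversely,

$$\sum_k\psi(\lambda_k/t)\le Ct^{-1/a}\int_0^\infty\psi(y^{-a})\,dy,$$

and the integral is finite for $a>1$. Hence $\rho_\lambda(u)\asymp u^{-a}$, and Theorems 3.2 and 3.3(i) give the first assertion. A fixed design with log-concave marginals satisfies (A3) with dilations as the maps $\chi_j$. The second assertion then follows from Theorems 3.2 and 3.3(ii). ∎

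**PROOF OF COROLLARY 3.2.** The sum in (3.1) equals $\min\{q\psi(1/(qt)),u/t\}$. For $1\le u\le q$, this gives $\rho_\lambda(u)=\min\{1,y/q\}$, where $y\ge1$ solves $y/\log(ey)=q/u$. Since $y\asymp(q/u)\log(eq/u)$,

$$\rho_\lambda(u)\asymp\min\{1,u^{-1}\log(eq/u)\}.$$

For $u\ge q$, we have $\rho_\lambda(u)=q^{-1}e^{1-u/q}$. When $1\le\log n\le q$, both $\rho_\lambda(u_n)$ and $\rho_\lambda(110\log n)$ are therefore of order $\min\{1,\log(eq/\log n)/\log n\}$. This quantity is at least $1/\log n$, so its $b$th power absorbs the remainder in Theorem 3.2. ∎

**PROOF OF PROPOSITION 3.1.** Put $\tau=\sum_{k>m}\lambda_k$, which we may assume to be positive. Let $\Pi$ project on the eigenvectors with index above $m$, and identify its range with a subspace of $\mathbb H$. The map $\mathbf f(x)=\Pi x/\max\{1,\|\Pi x\|\}$ satisfies (A2).

Let $X$ be a new copy of the predictor, and put $e=\Pi X/\|\Pi X\|$. Since $E\|\Pi X\|^4\le3\tau^2$, the Paley–Zygmund inequality gives $P(\|\Pi X\|^2\ge\tau/2)\ge1/12$. Hence

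$$E\langle\mathbf f(X),e\rangle=E\min\{1,\|\Pi X\|\}\ge\sqrt\tau/17.$$

The convex hull property gives $\langle\hat{\mathbf f}(X),e\rangle\le\max\{0,\max_i\langle\Pi\mathbf X_i,e\rangle\}$. Given $X$, the $n$ inner products are centered normal with variance at most $\lambda_{m+1}$. The expected maximum is therefore at most $(2\lambda_{m+1}\log(n+1))^{1/2}$. The result follows from $R(\hat{\mathbf f})^{1/2}\ge E\langle\mathbf f(X)-\hat{\mathbf f}(X),e\rangle$. ∎
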